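# Asymptotic Theory for Self-Instrumented Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who learns from mismeasured rewards generated by her own policy suffers from reinforcement bias. Existing corrections need an external instrument, such as a randomization of her actions. We ask whether her own policy revisions can serve instead. We study Markov decision processes with a known transition law in which the reward parameter is unidentified under every fixed policy. The learner never randomizes and always follows the policy that is optimal for her current estimate. Her instrument is the *sign* of the gap between her current plan and her average past plan. With learning rate $t^{-\delta}$, this removes the bias for every $\delta\in(\frac12,1)$. At $\delta=\frac34$ her cumulative loss is $O(\sqrt T)$, an order that no designed experiment can improve. In a scalar benchmark we describe the other learning rates. Below $\frac34$ the error has a cube-root limit law with density proportional to $\exp(-2|u|^3/3)$. Above $\frac34$ the error and the strength of the instrument can settle into a predator–prey cycle. At $\delta=1$, or with the usual fitted-value instrument, the bias can persist forever. We also give a normal test statistic for the benchmark.

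**Keywords:** Endogeneity, Reinforcement Bias, Instrumental Variable, Incomplete Learning, Stochastic Approximation, Cube-Root Asymptotics

**JEL Codes:** C26, C44, D83

## 1 Introduction

Consider a platform manager who sets rider bonuses by repeatedly analyzing her own records. Her performance metric is imperfect. Its error depends on the size of the user base, and it moves with the unplanned adjustments that local offices make to her bonus schedule. Her estimates are therefore biased, and the biased estimates determine the next round of data. Li, Luo, Wang, and Zhang (2021), henceforth LLWZ, call the resulting long-run error *reinforcement bias* (R-bias). They remove it by adding an instrumental variable (IV) to reinforcement learning (RL) algorithms.

Their instrument comes from outside the learning process and stays relevant forever. In their simulations it is a random perturbation of the action with fixed variance. A firm may be unwilling to randomize pay, and a permanent perturbation has a cost that grows linearly with time.

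Yet the manager already has a variable that shifts her actions and is unrelated to the current shocks: she keeps changing her mind. Can the feedback that creates R-bias also supply the instrument that removes it?

The difficulty is that this instrument disappears as soon as her estimate settles, whether or not the estimate is right. Every parameter value is then self-confirming, and the mean field of her stochastic approximation (SA) algorithm is identically zero. The contraction and relevance conditions of LLWZ both fail. We show that the answer is nevertheless yes, provided that she uses the direction of her revisions and ignores their size.

### 1.1 Main Contributions

First, we propose a *self-instrumented* algorithm and prove that it converges almost surely to the optimal policy. It uses no external instrument, randomization, optimism, or exploration phase. The result allows a vector of parameters, state-dependent policies, action-dependent transitions, and heteroskedastic non-Gaussian shocks.

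Second, we show that doing without an external instrument costs at most a constant factor. With learning rate $\alpha_0t^{-3/4}$, for any $\alpha_0>0$, the cumulative loss is $O(\sqrt T)$. A matching lower bound applies to all rules, including those that randomize the policy.

Third, we develop the asymptotic theory in a scalar benchmark. Here the central limit theorem (CLT) of LLWZ is replaced by a cube-root law for $\delta<\frac34$, and Lotka–Volterra cycles appear for $\frac34<\delta<1$. The choice $\delta=1$, which is the fastest with an external instrument, is inconsistent.

### 1.2 Related Works

The closest work is LLWZ, from which we take the problem, the examples, and the form of the update. Nambiar, Simchi-Levi, and Wang (2019) create instruments by randomizing prices. The idea that deployed decision rules can be instruments appears in Harris et al. (2022) and Yu, Yang, and Fan (2022). Their guarantees depend on sufficient variation in those rules. We must prove that a greedy learner generates the variation herself.

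Greedy least squares is known to get stuck (Lai and Robbins, 1982; den Boer and Zwart, 2014; Keskin and Zeevi, 2018). The usual way to obtain $\sqrt T$ regret is to force dispersion in the actions (Broder and Rusmevichientong, 2012; Keskin and Zeevi, 2014). For finite reward classes, Slivkins, Xu, and Zuo (2025) show that greedy least squares can fail exactly when some wrong model has a suboptimal best action at which it agrees with the truth. In our setting every wrong parameter gives such a model. Kaji, Kandori, and Yamamoto (2026) study persistent misperception when an intercept and a slope are learned under a smooth policy. Bastani, Bayati, and Khosravi (2021) obtain positive results for greedy learning, but there diverse covariates identify the parameters under a fixed policy. That does not happen here. To our knowledge, the optimal rate for a self-instrumented greedy learner and the limit theorems below are new.

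Sign instruments go back to Wald (1940). So and Shin (1999) combine them with recursive demeaning to obtain normal test statistics in autoregressions, and our inference result uses their idea. Our update also resembles trial-and-error rules that continue in a direction while payoffs improve (Baumol and Quandt, 1964; Harth and Tzanakou, 1974). Non-normal limits for SA with a degenerate drift are discussed by Chen, Mou, and Maguluri (2022).

Section 2 sets up the model and Section 3 gives the algorithm. Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

## 2 Reinforcement Bias without External Instruments

### 2.1 Problem Setup

An agent controls a discounted Markov decision process with states $S_t$, real actions $A_t$, and a known transition law $\mathsf P$. The latent reward is
$$r(s,a)=a\,\varphi(s)^\top\theta^*-k(s,a).$$
The features $\varphi(s)\in\mathbb R^d$ and the cost $k$ are known, and $\theta^*\in\Theta$ is not.

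Let $\mathcal F_{t-1}$ be the history through period $t-1$, so that $S_t\sim\mathsf P(\cdot\mid S_{t-1},A_{t-1})$ given $\mathcal F_{t-1}$. Using past observations, the agent chooses a policy coefficient $x_t\in\mathbb R^d$. She then observes the state, the realized action, and a proxy reward:
$$A_t=\varphi(S_t)^\top x_t+u_t,\qquad R_t=r(S_t,A_t)+\epsilon_t,\qquad \epsilon_t=b(S_t)+o_t. \tag{1}$$
We call $\varphi(S_t)^\top x_t$ her *plan*. There are two sources of endogeneity. The unknown function $b$ ties the measurement error to the state. The shock $o_t$ may also be correlated with the implementation error $u_t$, so $u_t$ is not a valid instrument.

Suppose that the optimal plan under parameter $\theta$ is $\varphi(s)^\top g(\theta)$. A *greedy* agent with estimate $\theta_t$ sets $x_t=g(\theta_t)$. We measure performance by the cumulative loss
$$\mathcal L_T=\sum_{t=1}^T\|x_t-g(\theta^*)\|^2 .$$

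The agent knows a basis $\psi$ whose span contains $b$ and all the products $\varphi_i\varphi_j$. Consequently, *no fixed policy identifies $\theta^*$*. To see this, fix $x,\Delta\in\mathbb R^d$ and consider the environment
$$\theta'=\theta^*+\Delta,\qquad b'=b-\Delta^\top\varphi\varphi^\top x,\qquad o_t'=o_t-\Delta^\top\varphi(S_t)u_t. \tag{2}$$
Its proxy reward is
$$R_t'=R_t+\Delta^\top\varphi(S_t)\varphi(S_t)^\top(x_t-x). \tag{3}$$
If $x_t\equiv x$, the two environments generate identical data.

### 2.2 An Illustrative Example

Let $S_t$ be the user base and $A_t$ the bonus. Take $\varphi(s)=(1,s)^\top$, $\psi(s)=(1,s,s^2)^\top$, $k(s,a)=a^2/2$, and
$$S_{t+1}=c_0+c_1S_t+c_2A_t+\eta_t,\qquad \epsilon_t=\beta_1S_t^2+\beta_2u_t^2+\nu_t .$$
Here $|c_1|<1$, and $u_t,\eta_t,\nu_t$ are independent centered i.i.d. sequences. Let $u_t$ and $\eta_t$ be bounded, let $\eta_t$ have a density, and let $\nu_t$ be normal.

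Both error terms come from LLWZ. The term $\beta_2u_t^2$ is the one in their simulations. The term $\beta_1S_t^2$ is the state-dependent error in their Section 2.2, where a naive learner with one parameter ends at a root of $\hat\theta=\theta^*+\beta_1/\hat\theta$. We have removed the random perturbation that serves as their instrument.

The optimal plan is affine in the state. The value lost by a wrong plan is proportional to its squared error, so $\mathbb E\mathcal L_T$ has the order of the cumulative regret. If $c_2=0$, then $g$ is the identity.

Model (1) excludes errors that respond directly to the plan, such as $\mathbb E[\epsilon_t\mid S_t,A_t]=\beta A_t^2$. This is our exclusion restriction.

## 3 The Self-Instrumented Algorithm

Write $\varphi_t=\varphi(S_t)$ and $\psi_t=\psi(S_t)$. Put $Y_t=R_t+k(S_t,A_t)$ and $X_t=\varphi_tA_t$, so that
$$Y_t=X_t^\top\theta^*+b(S_t)+o_t .$$
Bars denote running means, as in $\bar x_t=t^{-1}\sum_{i\le t}x_i$.

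The agent eliminates $b$ by comparing the current residual with what past residuals predict at the current state. Let $\Sigma_t=\mathbb E[\psi_t\psi_t^\top\mid\mathcal F_{t-1}]$, which she can compute from $\mathsf P$. Define
$$\mathcal E_t(\theta)=Y_t-X_t^\top\theta-\psi_t^\top\frac1{t-1}\sum_{i<t}\Sigma_i^{-1}\psi_i\,(Y_i-X_i^\top\theta).$$
This requires only two running sums. Her *revision* and her *instrument* are
$$z_t=x_t-\bar x_{t-1},\qquad Z_t=\varphi_t\,\operatorname{sgn}(\varphi_t^\top z_t),$$
with $\operatorname{sgn}(0)=1$. The sign records whether she now plans a higher action than her past policies would have planned, on average, in the same state.

**Algorithm 1 (Self-IV).** Fix distinct $\theta_1,\theta_2\in\Theta$ and learning rates $\alpha_t=\alpha_0t^{-\delta}$, where $\alpha_0>0$ and $\delta\in(\frac12,1]$. In every period set $x_t=g(\theta_t)$. For $t\ge2$, update
$$\theta_{t+1}=\Pi_\Theta\bigl(\theta_t+\alpha_tZ_t\,\mathcal E_t(\theta_t)\bigr),$$
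where $\Pi_\Theta$ is the Euclidean projection.

## 4 Theoretical Analysis via Stochastic Approximation

### 4.1 Overview of Main Results

Let $e_t=\theta_t-\theta^*$. In the simplest case the algorithm is, up to a remainder,
$$e_{t+1}=e_t-\alpha_t\,|e_t-\bar e_{t-1}|\,e_t+\alpha_t\xi_t, \tag{4}$$
where $\xi_t$ is noise. The contraction coefficient $|e_t-\bar e_{t-1}|$ is the strength of the instrument, and it is produced by the motion of the error itself.

Two features of (4) prevent the agent from stopping at a wrong value. Because a sign has modulus one, the noise does not vanish with the revision. Moreover, a chance step toward the truth strengthens the instrument, which produces a larger step toward the truth. A chance step away from the truth is pulled back.

The table summarizes the results. The last two entries in the right column hold with positive probability under Gaussian shocks.

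| Learning rate | Error bound, general model | Sharpness |
|---|---|---|
| $\frac12<\delta<\frac34$ | $T^{-\delta/3}$ | cube-root law in the benchmark |
| $\delta=\frac34$ | $T^{-1/4}$ | loss matches a lower bound for all rules |
| $\frac34<\delta<1$ | $T^{-(1-\delta)}\ln T$ | cycles of size $T^{-(1-\delta)}$ in the benchmark |
| $\delta=1$ | none | wrong limit in the benchmark |

### 4.2 Key Assumptions

Throughout, $c$ and $C$ denote positive constants that do not depend on time.

**Assumption 1.** $\Theta$ is compact and convex, and $\theta^*$ lies in its interior. For some $\Lambda\ge1$ and all $\theta,\theta'\in\Theta$,
$$\Lambda^{-1}\|\theta-\theta'\|\le\|g(\theta)-g(\theta')\|\le\Lambda\|\theta-\theta'\|.$$

**Assumption 2.** Conditional on $\mathcal F_{t-1}$ and $S_t$:

1. $u_t$ and $o_t$ have mean zero, and their absolute moments of each order are bounded by a constant.
2. The variance of $o_t-\lambda u_t$ is at least $c$ for all $\lambda\in\mathbb R$.

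**Assumption 3.** $\varphi_t$ and $\psi_t$ are uniformly bounded, $\Sigma_t\succeq cI$, and for all unit vectors $v,w$,
$$\mathbb E\bigl[(v^\top\varphi_t)^2\,|w^\top\varphi_t|\bigm|\mathcal F_{t-1}\bigr]\ge c .$$

Assumption 1 says that different beliefs lead to different policies. Assumption 2 allows endogeneity but rules out perfectly correlated shocks. Assumption 3 says that the next state is not too predictable. By (3), it does not identify $\theta^*$ under any fixed policy. We impose no relevance condition on the instrument.

The example of Section 2.2 satisfies all three assumptions when $|c_2|$ is small. By the implicit function theorem applied to the Riccati equations, $g$ is then $C^1$-close to the identity. The closed loop contracts uniformly over $\Theta$, so the state stays bounded. The expectations in Assumption 3 are positive because a nonzero polynomial has finitely many roots, and they are bounded below by compactness.

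### 4.3 Correcting R-Bias at the Optimal Rate

**Theorem 1.** Suppose that Assumptions 1–3 hold and $\delta\in(\frac12,1)$. For every $\alpha_0>0$, every initialization, and every $p\ge2$, Algorithm 1 satisfies
$$\bigl(\mathbb E\|\theta_T-\theta^*\|^p\bigr)^{1/p}=\begin{cases}O(T^{-\delta/3}),&\delta\le\frac34,\\ O(T^{-(1-\delta)}\ln T),&\delta>\frac34.\end{cases}$$
In particular, $\theta_T\to\theta^*$ almost surely. If $\delta=\frac34$, then $\mathbb E\mathcal L_T=O(\sqrt T)$.

Since the mean field vanishes, we cannot linearize around $\theta^*$. We first show that $\|e_t\|$ can increase only through noise. We then show that it cannot remain near any level $H$ that is large compared with the stated rate. For this we track the gap between the current error and the error of the average past policy. A shifted inverse hyperbolic sine of this gap has drift at most $-c\alpha_tH$ *everywhere*. Away from zero the drift comes from the instrument. Near zero, where the instrument is irrelevant, it comes from noise and concavity. The function can fall only by a logarithmic amount while the error stays near $H$, so the error must leave that level. Appendix A gives the details.

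The next result compares Algorithm 1 with designed experiments. It adapts the two-point argument used in dynamic pricing (Broder and Rusmevichientong, 2012).

**Proposition 1.** Suppose that Assumptions 1–3 hold, that the $u_t$ are i.i.d., and that $o_t=f(u_t)+\nu_t$ with independent $\mathcal N(0,\sigma_0^2)$ shocks $\nu_t$, where $\sigma_0>0$. For every large $T$ there is a second environment satisfying the assumptions, with $\|\theta'-\theta^*\|=T^{-1/4}$, such that the following holds. Every rule for choosing $x_1,\dots,x_T$, randomized or not, has $\mathbb E\mathcal L_T\ge c\sqrt T$ in at least one of the two environments.

**Remark 1.** The best rate in LLWZ requires $\alpha_0$ to exceed a threshold that depends on the strength of the instrument. Theorem 1 has no such condition, because the strength of the instrument adjusts to the size of the error.

### 4.4 Asymptotic Distribution and Inference

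The *benchmark* is the case in which $d=1$, $\varphi=\psi=1$, $g(\theta)=\theta+\text{constant}$, and the pairs $(u_t,o_t)$ are i.i.d. and independent of the past. For example, take the reward $\theta^*a-a^2/2+s$, the transition of Section 2.2, and discount factor $\gamma$. Then $g(\theta)=\theta+\gamma c_2/(1-\gamma c_1)$. In the benchmark,
$$z_t=e_t-\bar e_{t-1},\qquad Z_t=\operatorname{sgn}(z_t),\qquad \mathcal E_t(\theta)=Y_t-\bar Y_{t-1}-\theta(A_t-\bar A_{t-1}).$$
We maintain Assumptions 1 and 2 and write $\sigma^2=\operatorname{Var}(o_t)$.

**Theorem 2.** In the benchmark with $\delta\in(\frac12,\frac34)$,
$$(\sigma^2\alpha_T)^{-1/3}(\theta_T-\theta^*)\rightsquigarrow U,$$
where $U$ has density proportional to $\exp(-\frac23|u|^3)$.

The main step is to show that the average past error is negligible on this scale. It could in principle sustain itself, because the iterate lingers near its past average, where the instrument is weak. A reflection argument shows that the iterate inherits at most half of the offset of that average.

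When $\delta>\frac34$, noise becomes negligible and the instrument is the agent's own trend. Define the scaled error and the scaled revision by
$$P_t=t\alpha_te_t,\qquad W_t=-t\alpha_tz_t .$$
In logarithmic time they are governed by the Lotka–Volterra system
$$\dot P=P(1-\delta-W),\qquad \dot W=W(P-\delta).$$
The error is the prey and the instrument is the predator. The closed orbits of this system are the level curves of
$$\mathcal H(P,W)=P-\delta\ln P+W-(1-\delta)\ln W .$$

**Theorem 3.** Consider the benchmark with jointly Gaussian shocks.

1. Let $\delta\in(\frac34,1)$, $h_0>\min\mathcal H$, and $\varepsilon>0$. With positive probability, $P_t$ and $W_t$ are eventually positive and $\mathcal H(P_t,W_t)$ converges to a limit within $\varepsilon$ of $h_0$. On this event, $t^{1-\delta}|e_t|$ is eventually bounded away from zero and infinity.
2. If $\delta=1$, then with positive probability $\theta_t$ converges to a limit other than $\theta^*$.
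3. The conclusion of part 2 holds for every $\delta\in(\frac12,1]$ if the instrument $\operatorname{sgn}(z_t)$ is replaced by $z_t$.

The instrument in part 3 is the plan's contribution to the demeaned action, that is, the first-stage fitted value. Thus the usual choice in two-stage least squares fails here.

Although the iterate is not asymptotically normal, the data it generates support normal inference. Define
$$D_T=\sum_{t=2}^TZ_t(A_t-\bar A_{t-1}),\qquad \hat\theta_T=\frac1{D_T}\sum_{t=2}^TZ_t(Y_t-\bar Y_{t-1}).$$

**Corollary 1.** In the benchmark, suppose that $\delta<\frac34$ or that the shocks are jointly Gaussian. Then
$$\frac{D_T(\hat\theta_T-\theta^*)}{\sigma\sqrt T}\rightsquigarrow\mathcal N(0,1).$$
If $\delta<\frac34$, then $D_T/(T\alpha_T^{1/3})$ converges in probability to a positive constant.

Hence $g(\hat\theta_T)\pm1.96\,\sigma\sqrt T/|D_T|$ is an asymptotic 95% confidence interval for the optimal plan. For $\delta<1$, Theorem 1 allows $\sigma^2$ to be replaced by the sample variance of $Y_t-\theta_TA_t$. For $\delta<\frac34$, the interval has length of order $T^{-1/2+\delta/3}$. A lower $\delta$ therefore gives more precise inference at the price of a larger loss.

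## 5 Conclusion

A greedy learner can correct R-bias using only her own revisions. With the sign instrument and learning rate $t^{-3/4}$, her loss has the same order as that of the best designed experiment.

Our results have three limitations. The transition law and the cost function are known, so the algorithm is not model-free. The distribution theory covers only the benchmark. Finally, we establish the predator–prey cycles with positive probability and leave open whether they occur almost surely.

## Appendix A. Proof of Theorem 1

We write $\|\cdot\|_p$ for the $L^p$ norm, with $p\ge2$. Constants may depend on $p$. By Burkholder's inequality, a sum of $n$ martingale differences, each of $L^p$ norm at most $a$, has a running maximum of $L^p$ norm at most $Ca\sqrt n$.

### A.1 The Error Recursion

**Lemma 1.** We have $Z_t\mathcal E_t(\theta_t)=-\Gamma_te_t+\xi_t+\rho_t$, where:

1. $\Gamma_t$ is symmetric and $\mathcal F_{t-1}$-measurable, and $c_*\|z_t\|I\preceq\Gamma_t\preceq C\|z_t\|I$ for a constant $c_*>0$.
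2. $\xi_t$ is a martingale difference with bounded conditional moments of every order, and $\mathbb E[\xi_t\xi_t^\top\mid\mathcal F_{t-1}]\succeq cI$.
3. $\|\rho_t\|_p\le Ct^{-1/2}$.

*Proof.* Fix $\theta$. The conditional mean of $\Sigma_i^{-1}\psi_i(Y_i-X_i^\top\theta)$ given $\mathcal F_{i-1}$ is the coefficient vector, in the basis $\psi$, of the function $b-(\theta-\theta^*)^\top\varphi\varphi^\top x_i$. The deviation from this mean is affine in $\theta$, and its coefficients are martingale differences with bounded moments. The supremum over $\theta\in\Theta$ of the averaged deviations therefore has $L^p$ norm $O(t^{-1/2})$. Up to an error of this size,
$$\mathcal E_t(\theta_t)=-(\varphi_t^\top z_t)(\varphi_t^\top e_t)+o_t-(\varphi_t^\top e_t)u_t .$$
Multiply by $Z_t$ and set
$$\Gamma_t=\mathbb E\bigl[|\varphi_t^\top z_t|\,\varphi_t\varphi_t^\top\bigm|\mathcal F_{t-1}\bigr],$$
$$\xi_t=Z_t\bigl(o_t-(\varphi_t^\top e_t)u_t\bigr)-\bigl(|\varphi_t^\top z_t|\,\varphi_t\varphi_t^\top-\Gamma_t\bigr)e_t .$$
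Assumption 3 gives part 1. The two terms of $\xi_t$ are conditionally centered and uncorrelated. By Assumptions 2 and 3, the first has conditional covariance at least $cI$. The moment bounds hold because $e_t$ and $z_t$ are bounded. ∎

Fix a large $T$ and put
$$\alpha=\alpha_T,\qquad \ell=\bigl\lfloor\min(\alpha^{-4/3},T/2)\bigr\rfloor,\qquad r=\frac1{\alpha\ell}.$$
Then $r$ has order $T^{-\min(\delta/3,\,1-\delta)}$. Since $\alpha^2\ell^{3/2}\le1$,
$$\alpha\sqrt\ell\le r,\qquad \alpha/r\le\ell^{-1/2},\qquad r^3\ge\alpha. \tag{A.1}$$
In the rest of this appendix all times lie in $[T-\ell,T]$, where $\alpha\le\alpha_t\le2\alpha$.

Let $e_t'=(I-\alpha_t\Gamma_t)e_t$. For large $T$,
$$\tfrac12\|e_t\|\le\|e_t'\|\le(1-c_*\alpha\|z_t\|)\|e_t\|.$$
Let $\xi_t^\circ$ be the component of $\xi_t$ along $e_t'/\|e_t'\|$, or along a fixed unit vector if $e_t'=0$. It is a martingale difference with conditional variance at least $c$. Put $q_t=\|\rho_t\|+\alpha_t\|\xi_t\|^2/r$. By (A.1), $\|q_t\|_p\le C\ell^{-1/2}$.

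Projection does not increase the distance to $\theta^*$. Also, $\|v+w\|\le\|v\|+v^\top w/\|v\|+\|w\|^2/(2\|v\|)$ for $v\ne0$. Hence, whenever $\|e_t\|\ge r$,
$$\|e_{t+1}\|\le\|e_t\|-c_*\alpha\|z_t\|\|e_t\|+\alpha_t(\xi_t^\circ+q_t). \tag{A.2}$$

### A.2 The Error Rises Only through Noise

Define
$$N=r+\max_t\alpha_t\|\xi_t\|+\sum_t\alpha_tq_t+\max_{n\le m}\Bigl|\sum_{t=n}^{m-1}\alpha_t\xi_t^\circ\Bigr| .$$

**Lemma 2.** We have $\|N\|_p\le Cr$, and $\|e_m\|\le\|e_n\|+N$ for all $n\le m$.

*Proof.* Each random term in $N$ has $L^p$ norm at most $C\alpha\sqrt\ell\le Cr$. If $\|e_t\|\ge r$ for all $n\le t<m$, sum (A.2). Otherwise, let $i<m$ be the last time with $\|e_i\|<r$. Then $\|e_{i+1}\|\le r+\alpha_i(\|\xi_i\|+q_i)$, and we sum (A.2) from $i+1$. ∎

### A.3 The Error Cannot Stall

**Lemma 3.** There is a constant $C_0$ such that the following holds for all large $T$. Let $r\le H\le\operatorname{diam}\Theta$ and $n<m$. Suppose that
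$$L:=\alpha H(m-n)\ge C_0\ln(2H^3/\alpha).$$
Then the event
$$B=\{N\le H,\ \text{and } H\le\|e_t\|\le5H\text{ for all }n\le t\le m\}$$
has probability at most $CL^{-p/2}$.

*Proof.* Put $\lambda=\alpha H$. This tends to zero uniformly in $H$ as $T\to\infty$. By (A.1), $\lambda T\ge L\ge C_0\ln2$.

*Step 1: a scalar measure of progress.* Define
$$\Psi(x)=\min_{\theta\in\Theta}\bigl\{\|\theta-\theta^*\|+\Lambda\|x-g(\theta)\|\bigr\}.$$
This function is $\Lambda$-Lipschitz, and Assumption 1 gives $\Psi(g(\theta))=\|\theta-\theta^*\|$. Let $y_t=\|e_t\|-\Psi(\bar x_{t-1})$. Since $\bar x_t-\bar x_{t-1}=z_t/t$,
$$|y_t|\le\Lambda\|z_t\|,\qquad |\Psi(\bar x_t)-\Psi(\bar x_{t-1})|\le2\Lambda\|z_t\|/T. \tag{A.3}$$
Take $C_0$ large enough that $2\Lambda/T\le c_*\lambda/2$, and put $\kappa=c_*/(2\Lambda)$. On $B$, (A.2) and (A.3) give
$$y_{t+1}\le y_t-\kappa\lambda|y_t|+\alpha_t(\xi_t^\circ+q_t),\qquad n\le t<m .$$

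Rescale by setting $v_t=a_0\sqrt{H/\alpha}\,y_t$ and $\zeta_t=a_0(\alpha_t/\alpha)\xi_t^\circ$. Choose the constant $a_0\in(0,1]$ small enough that
$$c\le\mathbb E[\zeta_t^2\mid\mathcal F_{t-1}]\le\kappa/10 .$$
Write $v_t'=v_t-\kappa\lambda|v_t|$. On $B$,
$$v_{t+1}\le v_t'+\sqrt\lambda\,\zeta_t+2\sqrt\lambda\,q_t. \tag{A.4}$$

*Step 2: a uniformly negative drift.* Let $F(v)=\operatorname{arsinh}(v+1)$. Its third derivative is bounded, and
$$\frac1{2+|v|}\le F'(v)\le1,\qquad |F''|\le1,\qquad F''\le-\tfrac14\ \text{ on }[-\tfrac12,\tfrac12].$$
On the whole probability space, define $G_t=F(v_t'+\sqrt\lambda\,\zeta_t)-F(v_t)$. For large $T$ we have $\kappa\lambda\le1$, so $|v_t'|\le2|v_t|$. Taylor expansion around $v_t'$ gives
$$\mathbb E[G_t\mid\mathcal F_{t-1}]\le-\frac{\kappa\lambda|v_t|}{2+2|v_t|}+\frac\lambda2F''(v_t')\,\mathbb E[\zeta_t^2\mid\mathcal F_{t-1}]+C\lambda^{3/2}.$$
If $|v_t|\le\frac14$, the second term is at most $-c\lambda/8$. If $|v_t|>\frac14$, the first term is at most $-\kappa\lambda/10$ and the second is at most $\kappa\lambda/20$. Thus, for large $T$ and some constant $c'>0$,
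$$\mathbb E[G_t\mid\mathcal F_{t-1}]\le-c'\lambda .$$

Since $F$ is increasing and 1-Lipschitz, (A.4) implies that on $B$,
$$F(v_m)-F(v_n)\le-c'L+\Xi, \tag{A.5}$$
where
$$\Xi=\sum_{t=n}^{m-1}\bigl(G_t-\mathbb E[G_t\mid\mathcal F_{t-1}]\bigr)+2\sqrt\lambda\sum_{t=n}^{m-1}q_t .$$
Each martingale difference here has $L^p$ norm at most $C\sqrt\lambda$. The last term has $L^p$ norm at most $C\sqrt\lambda(m-n)\ell^{-1/2}\le C\sqrt L$. Hence $\|\Xi\|_p\le C\sqrt L$.

*Step 3: $F$ cannot fall far.* On $B$, summing (A.2) gives
$$c_*\lambda\sum_{t=n}^{m-1}\|z_t\|\le4H+N\le5H .$$
By (A.3), $|y_m-y_n|\le4H+10\Lambda H/(c_*\lambda T)\le CH$. Therefore $|v_m-v_n|\le C\sqrt{H^3/\alpha}$. On an interval of length $D$, the function $F$ varies by at most $2\ln(1+D)$. So, for $C_0$ large enough,
$$F(v_m)-F(v_n)\ge-C\ln(2H^3/\alpha)\ge-c'L/2 .$$
By (A.5), $B$ implies $\Xi\ge c'L/2$. Markov's inequality completes the proof. ∎

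### A.4 Completion of the Proof

Let $K\ge1$ and $H_j=2^jKr$. Define times running backward from $T$ by
$$t_0=T,\qquad t_{j+1}=t_j-\lfloor2^{-j/2}\ell/4\rfloor .$$
All of them lie in $[T-\ell,T]$.

Suppose that $\|e_T\|>2Kr$ and $N\le Kr$. Since $\Theta$ is bounded, there is a first $j\ge0$ with $\|e_{t_{j+1}}\|\le4H_j$. For this $j$ we have $\|e_{t_j}\|>2H_j$. Lemma 2 then gives $H_j\le\|e_t\|\le5H_j$ throughout $[t_{j+1},t_j]$. Thus the event of Lemma 3 occurs on this interval with $H=H_j$.

Only indices with $H_j\le\operatorname{diam}\Theta$ can arise. For these, $2^{-j/2}\ell\ge c\sqrt{\ell/\alpha}\to\infty$, so for large $T$,
$$L_j:=\alpha H_j(t_j-t_{j+1})\ge2^{j/2}K/8 .$$
Also,
$$\ln(2H_j^3/\alpha)=3\ln(2^jK)+\ln(2r^3/\alpha).$$
The hypothesis of Lemma 3 therefore holds for all these $j$ once $K\ge K_T:=C_1\ln(2r^3/\alpha)$, with $C_1$ a large constant. For such $K$,
$$\mathbb P(\|e_T\|>2Kr)\le\mathbb P(N>Kr)+C\sum_{j\ge0}(2^{j/2}K)^{-p/2}\le CK^{-p/2}.$$

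Since $p$ is arbitrary, integrating this tail gives $\|e_T\|_p\le CK_Tr$ for every $p$. The ratio $r^3/\alpha=(\alpha^4\ell^3)^{-1}$ is bounded when $\delta\le\frac34$ and is $O(T)$ otherwise. This proves the moment bounds. Almost sure convergence follows from the Borel–Cantelli lemma with large $p$. At $\delta=\frac34$,
$$\mathbb E\mathcal L_T\le\Lambda^2\sum_{t\le T}\mathbb E\|e_t\|^2=O(\sqrt T).\qquad∎$$

## Appendix B. Proof of Proposition 1

Use environment (2) with $x=g(\theta^*)$ and $\|\Delta\|=T^{-1/4}$. Let $\mathbb P$ and $\mathbb P'$ be the two joint laws of the observations through period $T$ and the rule's random numbers.

The transition law and the law of $u_t$ are the same in both environments. Given the past, $S_t$, and $A_t$, the proxy reward is normal with variance $\sigma_0^2$ in both, and the means differ by the last term of (3). The chain rule for relative entropy gives
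$$\mathrm{KL}(\mathbb P,\mathbb P')\le CT^{-1/2}\,\mathbb E\mathcal L_T .$$
If $\mathbb E\mathcal L_T>\sqrt T$, we are done. Otherwise, the Bretagnolle–Huber inequality $\int\min(d\mathbb P,d\mathbb P')\ge\frac12e^{-\mathrm{KL}}$ shows that the two laws overlap by at least a constant. On every path, the two losses satisfy
$$\mathcal L_T+\mathcal L_T'\ge\tfrac T2\|g(\theta')-g(\theta^*)\|^2\ge\frac{\sqrt T}{2\Lambda^2}.$$
Hence $\mathbb E\mathcal L_T+\mathbb E'\mathcal L_T'\ge c\sqrt T$. ∎

## Appendix C. Proof of Theorem 2

Put $r_t=\alpha_t^{1/3}$, $h_t=\alpha_t^{4/3}$, $U_t=e_t/r_t$, and $M_t=\bar e_{t-1}/r_t$. Since $\delta<\frac34$, we have $th_t\to\infty$.

By Theorem 1, $U_t$ and $M_t$ are bounded in every $L^p$. The probability that the projection is active at time $t$ therefore decays faster than any power of $t$. Lemma 1 gives
$$U_{t+1}-U_t=-h_t|U_t-M_t|U_t+\sqrt{h_t}\,\xi_t+o(h_t),\qquad M_{t+1}-M_t=o(h_t), \tag{C.1}$$
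with remainders measured in any $L^p$. Here $\xi_t=Z_t(o_t-e_tu_t)$ has conditional variance $\sigma^2+O(|e_t|)$.

*Step 1: the equilibrium for a frozen average.* For $m\in\mathbb R$, let
$$\Phi_m(u)=\frac2{\sigma^2}\int_0^u|v-m|\,v\,dv .$$
Let $p_m$ be the density proportional to $e^{-\Phi_m}$, and let $\mu(m)$ be its mean. The function $\mu$ is continuous and odd. We claim that
$$|\mu(m)|\le|m|/2. \tag{C.2}$$
Take $m,w\ge0$. Then $\Phi_m(w)\le\Phi_m(-w)$, so $\mu(m)\ge0$. Moreover,
$$\Phi_m(\tfrac m2+w)-\Phi_m(\tfrac m2-w)=\frac2{\sigma^2}\int_0^w(s+\tfrac m2)\bigl(|s-\tfrac m2|-(s-\tfrac m2)\bigr)\,ds\ge0 .$$
Thus $p_m(\frac m2+w)\le p_m(\frac m2-w)$, which gives $\mu(m)\le m/2$.

*Step 2: averaging.* We use the occupation measure method of Kurtz (1992). For $f\in C_c^\infty(\mathbb R^2)$, let
$$\mathcal Gf=\tfrac{\sigma^2}2f_{uu}-|u-m|\,u\,f_u .$$
By (C.1) and Taylor's formula,
$$\frac{f(U_{t+1},M_{t+1})-f(U_t,M_t)}{h_t}=\mathcal Gf(U_t,M_t)+d_t+o(1).$$
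The remainder is in $L^1$, and $d_t$ is a martingale difference with variance $O(1/h_t)$. Average over $2\le t\le T$. The left side is $O(1/(Th_T))$ by summation by parts. The average of the $d_t$ has variance $O(1/(Th_T))$. So $\int\mathcal Gf\,dQ_T\to0$ in $L^1$, where $Q_T$ is the empirical distribution of the pairs $(U_t,M_t)$.

The random measures $Q_T$ are tight by the moment bounds. Any subsequential limit $Q$ in distribution satisfies $\int\mathcal Gf\,dQ=0$ almost surely, simultaneously for a countable dense family of $f$. For $Q$-almost every $m$, the conditional law $\nu$ of $u$ given $m$ therefore solves
$$\tfrac{\sigma^2}2\nu'+|u-m|\,u\,\nu=J$$
in the sense of distributions, for some constant $J$. Thus $\nu$ has a $C^1$ density with $(\nu e^{\Phi_m})'=2Je^{\Phi_m}/\sigma^2$. Since $e^{\Phi_m}\ge1$ and $\nu\ge0$ on the whole line, $J=0$. Hence $\nu=p_m$.

By uniform integrability,
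$$\frac1T\sum_{t=2}^T\bigl(U_t-\mu(M_t)\bigr)\to0\quad\text{in }L^1. \tag{C.3}$$

*Step 3: the average error is negligible.* We have $M_{T+1}=(Tr_{T+1})^{-1}\sum_{t\le T}r_tU_t$ and $\sum_{t\le T}r_t\sim Tr_T/(1-\delta/3)$. By (C.3) and summation by parts, replacing $U_t$ with $\mu(M_t)$ changes $M_{T+1}$ by $o(1)$ in $L^1$. Then (C.2) yields
$$\limsup_T\mathbb E|M_T|\le\frac1{2(1-\delta/3)}\limsup_T\mathbb E|M_T|\le\frac23\limsup_T\mathbb E|M_T| .$$
The upper limit is finite, so it is zero. By the moment bounds, $M_T\to0$ in every $L^p$. It also follows that $Q_T$ converges in probability to the product of $p_0$ and the point mass at zero.

*Step 4: the law at a fixed time.* Fix $\tau>0$ and consider the last $\lfloor\tau/h_T\rfloor$ periods before $T$. There are $o(T)$ of them, so $h_t/h_T\to1$ uniformly over this window. By Step 3, we may delete $M_t$ from (C.1).

By the martingale functional CLT, the partial sums of $\sqrt{h_t}\,\xi_t$ over the window converge to $\sigma\mathsf B$, where $\mathsf B$ is a Brownian motion on $[0,\tau]$. The initial values are tight. The equation
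$$dU=-|U|U\,ds+\sigma\,d\mathsf B \tag{C.4}$$
has a locally Lipschitz dissipative drift. Its solution exists pathwise and depends continuously on the initial value and the driving path. Hence every subsequential limit of $U_T$ is the time-$\tau$ value of a solution of (C.4).

For $a>a'$ we have $|a|a-|a'|a'\ge(a-a')^2/2$. Two solutions with the same driving path therefore differ by at most $2/\tau$ at time $\tau$, whatever their initial values. Compare with a stationary solution, whose density is $p_0$, and let $\tau\to\infty$. This gives $U_T\rightsquigarrow p_0$. Since $p_0(u)\propto\exp(-2|u|^3/(3\sigma^2))$, the theorem follows. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 1

### D.1 Preliminaries for Gaussian Shocks

Let $\tilde u_t=u_t-\bar u_{t-1}$ and $\tilde o_t=o_t-\bar o_{t-1}$. The pairs $(\tilde u_t,\tilde o_t)$, $t\ge2$, are jointly Gaussian and uncorrelated across time, hence independent. Their covariance matrix is $t/(t-1)$ times that of $(u_t,o_t)$. The algorithm depends on the shocks only through these pairs, and we work in their filtration. Without projection,
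$$e_{t+1}-e_t=\alpha_tZ_t(\omega_t-e_tz_t),\qquad z_{t+1}=(1-t^{-1})z_t+e_{t+1}-e_t. \tag{D.1}$$
Here $\omega_t=\tilde o_t-e_t\tilde u_t$ is conditionally centered normal, with variance between two positive constants.

For either instrument, the law of $(\theta_3,\dots,\theta_n)$ has an almost everywhere positive density on the interior of $\Theta^{n-2}$. For $Z_t=z_t$ this uses $\theta_1\ne\theta_2$. Prescribe values of $\theta_n$ and $\bar\theta_{n-1}$ in a fixed compact subset of the interior of $\Theta$. For large $n$ they are attained by an interior path with $\theta_3=\dots=\theta_{n-1}$. Every neighborhood of the prescribed values thus has positive probability.

It therefore suffices to study (D.1) from a suitable state at a large time $n$. On each event constructed below, the iterates stay in the interior of $\Theta$, so the projection is never used.

### D.2 Proof of Theorem 3

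*Part 1.* We may assume $\varepsilon<1$. While $(P_t,W_t)$ lies in a fixed compact subset of $(0,\infty)^2$, we have $Z_t=-1$, and (D.1) gives
$$P_{t+1}-P_t=t^{-1}P_t(1-\delta-W_t)-s_t\omega_t+O(t^{-2}),$$
$$W_{t+1}-W_t=t^{-1}W_t(P_t-\delta)+s_t\omega_t+O(t^{-2}),$$
where $s_t=(t+1)\alpha_{t+1}\alpha_t=O(t^{1-2\delta})$.

Choose a smooth nondecreasing function $\chi$ that is the identity up to $h_0+1$ and constant beyond $h_0+2$. The sublevel sets of $\mathcal H$ are compact. Hence $\chi\circ\mathcal H$ extends by a constant to a smooth function on $\mathbb R^2$ with bounded derivatives. Let $V_t$ be its value at $(P_t,W_t)$.

Stop when $|V_t-h_0|\ge\varepsilon$. The gradient of $\mathcal H$ is orthogonal to the Lotka–Volterra field. Before stopping, the increments of $V_t$ therefore have conditional mean and second moment $O(t^{2-4\delta})$. These bounds are summable because $\delta>\frac34$.

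Start at a large time $n$ with $|V_n-h_0|<\varepsilon/2$. By Doob's inequality, the process is never stopped with probability at least $\frac12$. On that event $V_t=\mathcal H(P_t,W_t)$ converges by the martingale convergence theorem, and $(P_t,W_t)$ stays in a compact subset of $(0,\infty)^2$.

*Part 2.* Choose a nondegenerate closed interval $\mathcal J$ in the interior of $\Theta-\theta^*$ such that $0\notin\mathcal J$ and $\alpha_0|e|\le\frac14$ on $\mathcal J$. Start with $e_n$ in the middle third of $\mathcal J$ and $|z_n|\le1/n$. Let $\tau$ be the exit time of $e_t$ from $\mathcal J$. For $n\le t<\tau$,
$$\mathbb E[z_{t+1}^2\mid\text{past}]\le\Bigl(1-\frac3{4t}\Bigr)^2z_t^2+\frac C{t^2}\le\Bigl(1-\frac5{4t}\Bigr)z_t^2+\frac C{t^2}.$$
By induction, $\mathbb E[z_t^2;\,t<\tau]\le C/t$, with $C$ independent of $n$.

The total absolute drift of $e_t$ before $\tau$ thus has expectation $O(n^{-1/2})$, and its martingale part has total variance $O(n^{-1})$. For large $n$, we have $\tau=\infty$ with probability at least $\frac12$. On that event $e_t$ converges to a point of $\mathcal J$.

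*Part 3.* Use the same interval, and put $y_t=(t-1)z_t$. With $Z_t=z_t$, (D.1) becomes
$$y_{t+1}=y_t\Bigl(1+\frac t{t-1}\alpha_t(\omega_t-e_tz_t)\Bigr).$$
Stop when $|y_t|>1$ or $e_t\notin\mathcal J$. Before stopping,
$$\mathbb E[y_{t+1}^2\mid\text{past}]\le y_t^2\,(1+C\alpha_t/t+C\alpha_t^2).$$
The product of these factors converges. If $|y_n|$ is small enough, the maximal inequality for nonnegative supermartingales bounds the probability of stopping through $|y_t|>1$ by $\frac14$.

The expected total variation of $e_t$ up to the stopping time is at most $C\sum_{t\ge n}\alpha_t/t$, which tends to zero with $n$. For large $n$, the process is therefore never stopped with probability at least $\frac12$. On that event $e_t$ converges in $\mathcal J$. ∎

### D.3 Proof of Corollary 1

We have
$$D_T(\hat\theta_T-\theta^*)=\sum_{t=2}^TZ_t(o_t-\bar o_{t-1}).$$
With Gaussian shocks, $Z_t=\pm1$ is predictable in the filtration of Section D.1. The sum is then exactly normal, with mean zero and variance $\sigma^2\sum_{t=2}^Tt/(t-1)\sim\sigma^2T$.

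Now let $\delta<\frac34$, with general shocks. Since $Z_t^2=1$, the martingale CLT gives $T^{-1/2}\sum Z_to_t\rightsquigarrow\mathcal N(0,\sigma^2)$. It remains to show that $\sum Z_t\bar o_{t-1}=o_p(\sqrt T)$.

The density $p_0$ is symmetric and $Z_t=\operatorname{sgn}(U_t-M_t)$. Step 3 of Appendix C therefore gives $T^{-1}\sum_{t\le T}Z_t\to0$ in probability. Fix $\varepsilon>0$. The terms with $t\le\varepsilon T$ contribute $O(\sqrt{\varepsilon T})$ in $L^1$. On $[\varepsilon,1]$, the process $v\mapsto\sqrt T\,\bar o_{\lfloor vT\rfloor}$ converges weakly to a continuous process by Donsker's theorem. Approximating it by step functions shows that the remaining terms contribute $o_p(\sqrt T)$. Letting $\varepsilon\to0$ proves the normal limit.

Finally, $D_T=\sum_{t=2}^Tr_t|U_t-M_t|+O_p(\sqrt T)$. The convergence of $Q_T$, uniform integrability, and summation by parts give
$$\frac{D_T}{Tr_T}\to\frac1{1-\delta/3}\int|u|\,p_0(u)\,du>0\quad\text{in probability}.\qquad∎$$

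## References

Bastani, H., Bayati, M., and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science*, 67.

Baumol, W. J. and Quandt, R. E. (1964). Rules of thumb and optimally imperfect decisions. *American Economic Review*, 54.

Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Operations Research*, 60.

Chen, Z., Mou, S., and Maguluri, S. T. (2022). Stationary behavior of constant stepsize SGD type algorithms: An asymptotic characterization. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 6.

den Boer, A. V. and Zwart, B. (2014). Simultaneously learning and optimizing using controlled variance pricing. *Management Science*, 60.

Harris, K., Ngo, D., Stapleton, L., Heidari, H., and Wu, Z. S. (2022). Strategic instrumental variable regression: Recovering causal relationships from strategic responses. *International Conference on Machine Learning*.

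Harth, E. and Tzanakou, E. (1974). Alopex: A stochastic method for determining visual receptive fields. *Vision Research*, 14.

Kaji, T., Kandori, M., and Yamamoto, Y. (2026). Persistent misperception with correctly specified models, Part I: General smooth policy. arXiv:2611.39026.

Keskin, N. B. and Zeevi, A. (2014). Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 62.

Keskin, N. B. and Zeevi, A. (2018). On incomplete learning and certainty-equivalence control. *Operations Research*, 66.

Kurtz, T. G. (1992). Averaging for martingale problems and stochastic approximation. In *Applied Stochastic Analysis*. Springer.

Lai, T. L. and Robbins, H. (1982). Iterated least squares in multiperiod control. *Advances in Applied Mathematics*, 3.

Li, J., Luo, Y., Wang, Z., and Zhang, X. (2021). Asymptotic theory for IV-based reinforcement learning with potential endogeneity. arXiv:2103.04021.

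Nambiar, M., Simchi-Levi, D., and Wang, H. (2019). Dynamic learning and pricing with model misspecification. *Management Science*, 65.

Slivkins, A., Xu, Y., and Zuo, S. (2025). Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010.

So, B. S. and Shin, D. W. (1999). Cauchy estimators for autoregressive processes with applications to unit root tests and confidence intervals. *Econometric Theory*, 15.

Wald, A. (1940). The fitting of straight lines if both variables are subject to error. *Annals of Mathematical Statistics*, 11.

Yu, M., Yang, Z., and Fan, J. (2022). Strategic decision-making in the presence of information asymmetry: Provably efficient RL with algorithmic instruments. arXiv:2208.11040.
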